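# Bandit Tree Search without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit algorithms for infinite trees, such as BAST [7] and HOO [6], are analyzed under a smoothness assumption, and UCT [13] is usually regarded as the algorithm that relies most on smoothness. We ask what these methods converge to when there is none. First, we show that HOO may suffer linear regret forever, whatever its parameters, although it visits every node infinitely often. We then prove that UCT with random rollouts is *universally consistent*: for every bounded measurable payoff and every positive exploration constant, its average reward converges almost surely to the essential supremum. The main step is a maximal inequality that depends neither on the depth nor on the time. If a uniformly random rollout has expected regret $u$, then the largest average pseudo-regret that UCT ever reaches has expectation at most $C_\varepsilon u^{1-\varepsilon}$, for every $\varepsilon>0$. The results extend to all rollout policies whose probabilities are bounded below, with an exponent that necessarily deteriorates. Without such a bound, consistency can fail.

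## 1 Introduction

Coquelin and Munos [7] showed that UCT may need a tower of exponentials in the depth to find the best leaf of a tree (see [14] for a corrected proof). They proposed BAST, whose bounds include a smoothness coefficient $\delta_d$ at depth $d$, and analyzed it on infinite trees grown incrementally. Their Assumption $A^*$ asks that all payoffs below an optimal node of depth $d$ be within $\delta_d$ of the optimum. They also remarked that the choice $\delta_d=0$ gives back UCT, up to the form of the confidence interval. In the same spirit, the authors of HOO [6] describe UCT as assuming a locally constant payoff.

This suggests that UCT should be the first of these methods to fail on a rough tree. We show that it converges on all of them, and that the form of its confidence interval matters.

We consider a max search in an infinite tree with root $o$, where each node $i$ has a set $\mathcal C(i)$ of $K\ge2$ children. A *branch* is an infinite path from the root. Evaluating a branch $x$ returns a reward in $[0,1]$, whose law depends measurably on $x$ and has mean $f(x)$. **Nothing else is assumed about the rewards.** Trees of depth $D$ are the special case where this law depends only on the first $D$ actions.

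A *rollout policy* moves from a node to its child $j$ with probability $\pi_j\ge p>0$. Let $\nu_i$ be the law of the branch obtained by going to $i$ and then following this policy, and let $\nu=\nu_o$. The tree is grown in the usual way [8], given by Algorithm 1.

---
**Algorithm 1** Tree search with rollouts

**for** $t\ge1$ **do**

- Start at the root. While the current node has been visited in an earlier round, move to a child with the highest bound $B$. Unvisited nodes have $B=+\infty$.
- Add the unvisited node $I_t$ so reached to the tree.
- Draw a branch from $\nu_{I_t}$ and evaluate it.
- Update the counts and mean rewards of $I_t$ and its ancestors.

**end for**

---

UCT gives a node $j$, with $n_j$ visits and mean reward $X_{j,n_j}$, the bound

$$B_j\stackrel{\rm def}{=}X_{j,n_j}+\sqrt{L(q)/n_j},\tag{1}$$

where $q$ is the number of visits of its parent. We allow any function $L$ such that, for some $\kappa\in(0,1]$,

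$$\kappa\log q\le L(q)\le\sqrt q/\kappa\qquad(q\ge2).\tag{2}$$

This covers every positive multiple of $\log q$, as well as the square root sequence of [7]. Ties are broken by a rule that depends only on the parent and its count. Independent random tie-breaking is covered by conditioning.

Since rollouts do not see null sets, the target is $\mu^*\stackrel{\rm def}{=}\operatorname{ess\,sup}_\nu f$. This is the maximum of $f$ when $f$ is continuous. The expected regret of one rollout from $i$ is

$$u_i\stackrel{\rm def}{=}\mu^*-\int f\,d\nu_i\in[0,1].$$

The *regret* and the *pseudo-regret* are $R_n\stackrel{\rm def}{=}n(\mu^*-X_{o,n})$ and $\bar R_n\stackrel{\rm def}{=}\sum_{t\le n}u_{I_t}$. Our main results are that UCT satisfies

$$\mathbb E\Big[\sup_{n\ge1}\frac{\bar R_n}{n}\Big]\le C\,u_o^{\alpha}\qquad\text{and}\qquad\frac{R_n}{n}\to0\quad\text{almost surely}.$$

The constants $C$ and $\alpha>0$ do not depend on the rewards. For uniform rollouts, any $\alpha<1$ is allowed.

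Earlier convergence proofs for UCT and its polynomial variants [13, 2, 15] use an induction that starts from a last level of the tree. Continuity or discounting provides an approximate last level. A measurable payoff need not: if $f$ is the indicator of a closed nowhere dense set of positive measure, every node has a whole sub-tree of zero payoffs below it. We are not aware of an earlier consistency result for UCT at this generality, nor of a bound such as the one above, valid uniformly over depths and times.

Other algorithms are known to be consistent for all continuous payoffs [5], or to adapt to an unknown exponential smoothness [10]. One can also approach $\mu^*$ by ignoring the tree and replaying randomly drawn branches, as in infinitely many-armed bandits [3]. Our question concerns UCT itself. Comparisons of a search method with its base policy appear in [4, 9], for other algorithms and under exact evaluations.

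We begin in Section 2 with the failure of HOO. Section 3 bounds the pseudo-regret of UCT by means of a random walk through its history, and Section 4 controls the effect of the noise on this walk. Section 5 proves the **maximal inequality**, which is the core of the paper. Section 6 deduces consistency. Passing from a uniform inequality to convergence for all measurable functions is the classical scheme of Lebesgue's differentiation theorem and of Stone's theorem [16].

**Preliminaries and additional notations** We write $C$ for constants that depend only on $\kappa,K,p$ and may change from line to line. Subscripts indicate further dependence. The constant $M_0$ is large enough in terms of $\kappa$ and $K$. The *level* of an integer $n\ge1$ is $\operatorname{lev}(n)=\lfloor\log_2n\rfloor$.

Each node $j$ starts at most one rollout. We may therefore draw its reward $y_j$ in advance, independently over nodes. The noise $\xi_j=\mu^*-u_j-y_j$ is centered. Let $T_i(n)$ be the set of the first $n$ nodes created by UCT when started at $i$, and define

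$$G_i(n)=\frac1n\sum_{j\in T_i(n)}u_j,\qquad S_i(n)=\sum_{j\in T_i(n)}\xi_j,\qquad Z_i(n)=\frac{|S_i(n)|}{\sqrt n}.$$

Thus $G_o(n)=\bar R_n/n$ and $X_{i,n}=\mu^*-G_i(n)-S_i(n)/n$. The process $S_i$ is a martingale.

The bound (1) is *local*: inside the sub-tree of $j$, a run started at an ancestor of $j$ reproduces the run started at $j$. We call a pair $(i,n)$ a *state*, and $n$ its *count*. In this state the children $a$ of $i$ have counts $N_a$ summing to $n-1$, and

$$nG_i(n)=u_i+\sum_{a:\,N_a\ge1}N_aG_a(N_a).\tag{3}$$

As is usual for UCB [1], we compare bounds at the moment of a selection. Suppose that $N_a\ge2$, and let $b$ be another child. When $a$ was last selected, $b$ had some count $m$ with $1\le m\le N_b$, and $i$ had some count $q$ with $N_a<q<n$. With $\lambda=\sqrt{L(q)}$, we have

$$X_{a,N_a-1}+\frac{\lambda}{\sqrt{N_a-1}}\ge X_{b,m}+\frac{\lambda}{\sqrt m},\qquad\kappa\log(N_a+1)\le\lambda^2\le\frac{\sqrt n}{\kappa}.\tag{4}$$

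Since $X_{a,N_a}\ge X_{a,N_a-1}-1/N_a$, it follows that

$$G_a(N_a)-G_b(m)\le\frac{\lambda+Z_a(N_a)+1}{\sqrt{N_a-1}}-\frac{\lambda-Z_b(m)}{\sqrt m}.\tag{5}$$

We will use the maximal Azuma–Hoeffding inequality [12] and Ville's inequality.

**Proposition 1.** *Let $z>0$. If a martingale $S$ starts at $0$ and each increment lies in a predictable interval of length $1$, then $\mathbb P(\max_{m\le n}|S(m)|\ge z)\le2e^{-2z^2/n}$. If $Y$ is a nonnegative supermartingale, then $\mathbb P(\sup_mY_m\ge z)\le\mathbb EY_0/z$.*

## 2 Regret lower bound for HOO

The confidence interval that BAST gives to a node does not widen while the node is unvisited, so a wrong cut may be final. HOO does widen its intervals, and one might expect it to recover from a wrong smoothness sequence. At round $t$ it gives a visited node $i$ of depth $d$ the bound

$$B_i\stackrel{\rm def}{=}\min\Big\{\max_{j\in\mathcal C(i)}B_j,\ X_{i,n_i}+\delta_d+\sqrt{\ell(t)/n_i}\Big\},\tag{6}$$

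where $\ell(t)$ is of order $\log t$. No guarantee is given in [6] when $\delta_d$ is too small. We show that there is no recovery, even without noise. A related worst-case statement for a contextual bandit policy is in [11].

Take the tree of dyadic intervals of $[0,1]$ with uniform rollouts. Let the rewards be the exact values of the test function of [7],

$$f_a(x)=\max\big(3.6x(1-x),\ 1-|1-a-x|/a\big).$$

It has a broad bump of height $0.9$ and a spike of height $1$ on $[1-2a,1]$.

**Theorem 1.** *For every nonnegative sequence $\delta_d\to0$ there is $a_0>0$ with the following property. Let $0<a<a_0$ and let $\ell\ge0$ be nondecreasing. With probability at least $1-a/a_0$, Algorithm 1 with the bound (6) satisfies on $f_a$*

$$R_n\ge\frac{n-4\ell(n)-1}{10}\qquad\text{for all }n\ge1.$$

*Proof.* Choose $d_0\ge7$ such that $\delta_d\le0.05$ for $d\ge d_0$, and $k_0$ such that $(25/26)^{k_0}\le0.05$. Let $i_k$ be the node $[1-2^{-d_0-k},1]$ and put $a_0=2^{-d_0-k_0-1}$. The spike lies inside $i_{k_0}$.

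The probability that the rollout of some strict ancestor of $i_{k_0}$ falls in the spike is at most $\sum_{d<d_0+k_0}2a\,2^d\le a/a_0$. Assume that this does not happen. Then nodes outside the sub-tree of $i_{k_0}$ have rewards at most $0.9$. Those among them that lie in the sub-tree of $i_0$ have rewards at most $0.05$.

We show by induction on $t$ that, after round $t$,

$$n_{i_0}\le4\ell(t)+1\qquad\text{and}\qquad n_{i_{k+1}}\le\tfrac{25}{26}\,n_{i_k}\quad(0\le k<k_0).\tag{7}$$

By (6), the $B$ values are nondecreasing along the selected path. Induction from the unvisited nodes also gives $B_j\ge\inf_jf_a$ and $B_j\ge\sqrt{\ell(t)/n_j}$ for every visited node $j$.

Suppose that round $t$ enters $i_0$ while $n_{i_0}\ge1$. The induction hypothesis gives $X_{i_0,n_{i_0}}\le0.05+(25/26)^{k_0}\le0.1$. Since the path has preferred $[3/4,1]$ to $[1/2,3/4]$,

$$0.675\le B_{[1/2,3/4]}\le B_{i_0}\le0.15+\sqrt{\ell(t)/n_{i_0}}.$$

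Thus $n_{i_0}\le4\ell(t)$ before the round, which proves the first part of (7).

Suppose that the path enters $i_{k+1}$, whose count is $N$ and whose sibling has count $m$. If $N\ge1$, then $m\ge1$ and $N\le4\ell(t)$, so

$$\sqrt{\ell(t)/m}\le B_{i_{k+1}}\le2+\sqrt{\ell(t)/N}\le5\sqrt{\ell(t)/N}.$$

Hence $N\le25m$, which also holds if $N=0$. After the round, $n_{i_{k+1}}/n_{i_k}=(N+1)/(N+m+2)\le25/26$. Other rounds do not increase $n_{i_{k+1}}$, so (7) holds. Finally, every round that avoids $i_0$ loses at least $0.1$. □

If $\ell(t)\to\infty$, every node is nevertheless visited infinitely often. Otherwise some node $j$ with a frozen count would have a sibling whose count diverges, and $\sqrt{\ell(t)/n_j}$ would eventually exceed the bound of that sibling. The difficulty is that all intervals widen together, so the spike never receives more than a small share of the visits of $i_0$. In (1), the intervals below a node widen only with the count of that node. From now on the algorithm is UCT.

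## 3 Backward walk

We want to compare $G_o(n)$ with $u_o$. Equation (3) weights the children by their visits, whereas $u_i=\sum_a\pi_au_a$ weights them by the rollout policy. By (5), a much visited child is, up to noise, no worse than its sibling *was at some earlier count*. We may thus move weight to the sibling, provided that we also go back in time.

Fix $M=2^h\ge M_0$, with $h$ an integer, and fix all the rewards. In a state $(i,n)$, for each child $b$ with $N_b\ge1$, let $m_b$ be the smallest maximizer of $G_b$ on $\{1,\dots,N_b\}$, and put $g_b=G_b(m_b)$. If $n\ge M$, all children have been visited.

The **backward walk** steps from $(i,n)$ to $(a,m_a)$ with a probability $P_a$, and stops at $i$ with the remaining probability. There are three cases.

- **Free steps.** If $n\ge M$ and $G_i(n)\le g_b+n^{-1/5}$ for every child $b$, then $P_a=\pi_a$.
- **Forced steps.** If $n\ge M$ and this condition fails, then $P_a=1-1/n$ for one child $a$ maximizing $G_a(N_a)$. The other children get probability $0$.
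- **Low steps.** If $n<M$, start from the masses $N_a/n$. For every pair with $N_a>N_b\ge1$ and $G_a(N_a)\le g_b$, transfer the mass $(N_a-N_b)/(Kn)$ from $a$ to $b$. The resulting masses are the $P_a$.

Counts decrease strictly, so the walk started at $(o,n)$ stops at some node $J$. We write $\mathbf E_n$ for expectation over this walk, the rewards being fixed.

The *cost* of a step to $a$ is $\varphi=K$ if the step is forced, and $\varphi=\max(1,KP_a)$ if it is low. For a path of the walk from the root, let $t$ be its number of non-free steps and $\Phi$ the product of their costs. The path is *regular* if

- $K^t\le M^{6/5}\Phi$, and
- for every integer $s\ge h$, at most $3s/p$ free steps start from counts of level at most $s$.

**Proposition 2.** *For all $n\ge1$, we have $G_o(n)\le\mathbf E_n[u_J]+CM^{-1/5}$. With probability at least $1-3M^{-1/5}$, every initial segment of the walk is regular.*

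*Proof.* In every state,

$$G_i(n)\le\Big(1-\sum_aP_a\Big)u_i+\sum_aP_ag_a+n^{-1/5}\mathbf 1\{\text{free}\}.\tag{8}$$

For free steps this holds by definition, and for forced steps by (3). For low steps, the transfers out of $a$ total at most its initial mass $N_a/n$. Each of them replaces $G_a(N_a)$ in (3) by a value at least as large, and the mass left at $a$ has value $G_a(N_a)\le g_a$.

A free step goes to a least visited child with probability at least $p$, and the level then decreases. So the expected number of free steps at any one level is at most $1/p$. Iterating (8) gives a total error of at most $p^{-1}\sum_{s\ge h}2^{-s/5}\le CM^{-1/5}$.

For regularity, we use two supermartingales, both set to zero when the walk stops. The first is the current count times $K^t/\Phi$, from the first state with count below $M$. It starts below $M$. It is a supermartingale because the costs $\varphi_a$ of the possible low steps satisfy $\sum_aP_a(K/\varphi_a)m_a\le\sum_am_a\le n$. By Proposition 1, the first condition ever fails with probability at most $M^{-1/5}$.

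The second starts from the first state of level at most $s$. It is the current count, multiplied by $(1-p)^{-1}$ for each free step made since then. It is a supermartingale because $\sum_a\pi_am_a\le(1-p)n$. So more than $3s/p$ such steps occur with probability at most $2^{s+1}e^{-3s}\le2^{-s}$. The sum over $s\ge h$ is $2/M$. □

We now show that only noise can make a step costly. For a non-free step from $(i,n)$ to the child $a$, put

$$\tau=1-N_a/n,\qquad Z=Z_a(N_a),\qquad Z'=\max\{Z_b(m):\ b\in\mathcal C(i)\setminus\{a\},\ 1\le m\le n\}.$$

**Proposition 3.** *The cost of such a step satisfies*

$$\log\varphi\le C\,\frac{1+Z'+Z\sqrt\tau}{\sqrt{\log n}}.$$

*Proof.* When (5) is applied to $a$ and a sibling $b$, write $\zeta=m/(N_a-1)$. We have $\min(1,\zeta)\le4\tau$. Indeed, either $N_a<n/2$ and $4\tau>1$, or $N_a\ge n/2$ and $\zeta\le2(n-N_a)/N_a\le4\tau$.

*Low steps.* Call $b$ *blocked* if $N_b<N_a$ and no mass is transferred from $a$ to $b$. If all pairs with unequal counts made their transfer, every child would end with mass $(n-1)/(Kn)$. Omitting transfers into $a$ only lowers $P_a$. Therefore

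$$\log\varphi\le\sum_{b\text{ blocked}}\frac{N_a-N_b}{n}.$$

If $N_a=1$, each term equals $1/n$ and we are done. Otherwise all children have been visited, and a blocked $b$ has $G_a(N_a)>g_b\ge G_b(m)$. The right side of (5) is then positive. Multiplying it by $\sqrt m$ and using $\zeta\le1$ gives

$$\lambda(1-\sqrt\zeta)\le Z'+(Z+1)\sqrt\zeta\le1+Z'+2Z\sqrt\tau.$$

Moreover,

$$N_a-N_b\le1+(N_a-1)(1-\zeta)\le1+2N_a(1-\sqrt\zeta).$$

Since $z/\sqrt{\log(z+1)}$ is increasing, (4) gives $N_a/\lambda\le n/\sqrt{\kappa\log n}$. These three inequalities prove the claim.

*Forced steps.* Let $b$ be a child with $G_i(n)>g_b+n^{-1/5}$. We have $b\ne a$, since $G_i(n)\le G_a(N_a)+1/n$. By (3), the sum of $N_c(G_c(N_c)-g_b)$ over the children $c$ exceeds $n^{4/5}-1$. The term $c=b$ is nonpositive. So some $c\ne b$ satisfies

$$N_c\big(G_c(N_c)-g_b\big)\ge n^{4/5}/K.$$

In particular $N_c\ge\sqrt n$. Apply (4) and (5) to the pair $(c,b)$. Then $\lambda^2\ge(\kappa/2)\log n$. As $\varphi=K$, it suffices to prove that $\lambda\le2Z'+8Z\sqrt\tau$.

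This is clear if $Z_b(m)\ge\lambda/2$. Otherwise (5) yields

$$n^{4/5}/K\le\sqrt{2n}\,\big(\lambda+Z_c(N_c)+1\big).$$

Since $\lambda\le n^{1/4}/\sqrt\kappa$ and $n\ge M_0$, this forces $Z_c(N_c)\ge\lambda+1$. If $c\ne a$, then $Z'\ge\lambda$. If $c=a$, positivity of the right side of (5) gives $\lambda/2\le2Z\sqrt\zeta$. Together with $\lambda\le Z$, this implies $\lambda\le4Z\sqrt{\min(1,\zeta)}\le8Z\sqrt\tau$. □

## 4 Noise along a branch

The noise cannot be bounded at all nodes of an infinite tree at once. Instead we fix one node $j$ and bound the cost of reaching it, uniformly over the starting count. The constants must not depend on the depth $d$ of $j$, so we number its ancestors upwards: $j_0=j,j_1,\dots,j_d=o$.

We will use the fact that $\mathbb Ee^{Y/2}\le1+\beta$ whenever $Y\ge0$ and $\mathbb P(Y>z)\le\beta e^{-z}$ for all $z\ge0$. For any node $i$, define

$$A_i=\sup_{m\ge1}\big(Z_i(m)^2-2\log(\operatorname{lev}(m)+2)\big)_+.$$

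By Proposition 1, the probability that $Z_i(m)^2>z$ for some $m$ of a given level is at most $2e^{-z}$. Summing over the levels gives

$$\mathbb P(A_i>z)\le2e^{-z}.\tag{9}$$

With $r$ ranging over $1,\dots,d$, put

$$A'_r=\max_{b\in\mathcal C(j_r)\setminus\{j_{r-1}\}}A_b,\qquad\Theta=\max_r\max_{b\in\mathcal C(j_r)}\big(A_b-2\log(r+1)\big)_+.$$

Empty maxima are zero. By (9), $\mathbb Ee^{A'_r/2}\le2K$ and $\mathbb Ee^{\Theta/2}\le1+2K$. The variables $A'_r$ are independent, because they depend on disjoint sub-trees.

The ancestors of $j$ share rewards, and need a further argument. A *ladder* is a sequence of positive integers $k_1,\dots,k_H$, with $1\le H\le d$, such that the sets $T_{j_{r-1}}(k_r)$ increase with $r$ for inclusion. Its *energy* is

$$W=\sum_{r\le H}A'_r+\sum_s\ \max_{r:\,\operatorname{lev}(k_r)=s}Z_{j_{r-1}}(k_r)^2.$$

**Proposition 4.** *There is a random variable $\Xi\ge0$, with $\mathbb Ee^{\Xi/48}\le2$, such that every ladder satisfies $W\le C(H+\operatorname{lev}(k_H))+\Xi$.*

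*Proof.* Fix a *pattern*, that is, a deterministic sequence of levels $s_1\le\dots\le s_H=\sigma$. For given $H$ and $\sigma$ there are at most $2^{H+\sigma}$ patterns. Let $V_s=\{j_{r-1}:s_r=s\}$. When this set is not empty, let $v_s$ be its node closest to the root.

We reveal the rewards in stages, by increasing $s$. At stage $s$ we run UCT from $v_s$ for $2^{s+1}$ rounds, and call a created node *fresh* if no earlier stage created it. For $w\in V_s$, consider the running sum of the noises of the fresh nodes in the sub-tree of $w$. Given the earlier stages it is a martingale, since each new node is chosen from rewards already revealed.

Let $2^sD_s$ be the largest square of these sums, over all $w\in V_s$ and all rounds of the stage. Set $D_s=0$ if $V_s$ is empty. By Proposition 1, the conditional probability that $D_s>z$ is at most $2|V_s|e^{-z}$. Consequently

$$\mathbb E\exp\Big(\tfrac12\sum_sD_s\Big)\le\prod_s(1+2|V_s|)\le3^H.$$

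Now take any ladder with this pattern, and let $w=j_{r-1}\in V_s$. The ladder property gives $T_w(k_r)\subset T_{v_s}(2^{s+1})$. So each node of $T_w(k_r)$ is fresh at exactly one stage $s'\le s$.

By locality, those that are fresh at stage $s$ form an initial segment of the fresh nodes in the sub-tree of $w$. For $s'<s$, the node $v_{s'}$ is a descendant of $w$, and the part of $T_w(k_r)$ in its sub-tree is of the form $T_{v_{s'}}(m)$. So those that are fresh at stage $s'$ form an initial segment of all the fresh nodes of that stage. Each stage thus contributes a value of one of our running sums. Since $k_r\ge2^s$,

$$Z_w(k_r)\le\sum_{s'\le s}2^{-(s-s')/2}\sqrt{D_{s'}}.$$

Young's convolution inequality and $(1-2^{-1/2})^{-2}\le12$ now give

$$W\le W'\stackrel{\rm def}{=}\sum_{r\le H}A'_r+12\sum_sD_s.$$

The variable $W'$ depends on the ladder only through its pattern. By Cauchy–Schwarz, $\mathbb Ee^{W'/48}\le(2K)^{H/2}3^{H/2}\le(2K)^H$. Let $\Xi$ be the supremum of $(W'-C(H+\sigma))_+$ over all patterns. For $C$ large enough,

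$$\mathbb Ee^{\Xi/48}\le1+\sum_{H\ge1,\ \sigma\ge0}2^{H+\sigma}(2K)^He^{-C(H+\sigma)/48}\le2.\qquad\square$$

Let $\Phi_j$ be the supremum of $\Phi$ over all $n\ge1$ and all regular paths of the walk from $(o,n)$ to the node $j$. Set $\Phi_j=1$ if there is no such path.

**Proposition 5.** *For all $\gamma,\varepsilon>0$ and all nodes $j$, we have $\mathbb E\,\Phi_j^\gamma\le C_{\gamma,\varepsilon}M^\varepsilon$.*

*Proof.* Take a regular path to $j$, with states $(j_r,n_r)$. Step $r$ is the step that leaves $j_r$. We attach the index $r$ to the quantities of Proposition 3. Let $k_r$ be the count of the child $j_{r-1}$ in the state $(j_r,n_r)$, so that $n_{r-1}\le k_r<n_r$.

If all steps are free, then $\Phi=1$. Otherwise let $H$ be the largest index of a non-free step, and put $\sigma=\max(h,\operatorname{lev}(n_H))$. The sequence $k_1,\dots,k_H$ is a ladder, because

$$T_{j_{r-1}}(k_r)\subset T_{j_r}(n_r)\subset T_{j_r}(k_{r+1}).$$

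Regularity bounds its length:

$$H\le3\sigma/p+t\le C\sigma+2\log\Phi.\tag{10}$$

If $k_r$ and $k_{r+1}$ both have level $s$, then $\tau_r=1-k_r/n_r\le(k_{r+1}-k_r)/2^s$. Hence the $\tau_r$ with $\operatorname{lev}(k_r)=s$ sum to at most $2$. We also have

$$Z'_r\le1+A'_r+\sqrt{2\log(\operatorname{lev}(n_r)+2)},\qquad Z_r\sqrt{\tau_r}\le1+\tau_rZ_r^2.$$

Fix $\eta\in(0,1)$. By Proposition 3, every non-free step with $n_r\ge C_\eta$ satisfies

$$\log\varphi_r\le\eta\,(1+A'_r+\tau_rZ_r^2).$$

There are at most $C_\eta$ steps with smaller counts, and each costs at most $K$. Summing and using Proposition 4, we get

$$\log\Phi\le C_\eta+\eta(H+2W)\le C_\eta+C\eta\,(H+\sigma+\Xi).$$

Insert (10). For $\eta$ small enough, the term in $\log\Phi$ can be moved to the left side, which gives

$$\log\Phi\le C_\eta+C\eta\,(\sigma+\Xi),\qquad H\le C_\eta+C(\sigma+\Xi).\tag{11}$$

It remains to bound $\sigma$. If $\sigma>h$, then step $H$ is forced and has cost $K$. Proposition 3 and the definition of $\Theta$ then give

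$$\sigma\le C\big(1+(Z'_H)^2+Z_H^2\big)\le C\big(1+\Theta+\log(H+1)+\log(\sigma+2)\big).$$

By (11), $\log(H+1)\le C_\eta+\Xi+\log(\sigma+2)$. It follows that $\sigma\le C_\eta+C(\Theta+\Xi)$ whenever $\sigma>h$. Since this bound does not depend on the path, in all cases

$$\log\Phi_j\le C_\eta+C\eta\,(h+\Theta+\Xi).$$

The constant $C$ does not depend on $\eta$. Choose $\eta$ small enough that $C\eta\gamma\le\min(\varepsilon\log2,1/96)$. The result follows from Cauchy–Schwarz and the exponential moments of $\Theta$ and $\Xi$. □

## 5 Maximal inequality for UCT

We measure the bias of the rollout policy by

$$\rho\stackrel{\rm def}{=}\frac{\log(1/p)}{\log K}-1\ge0.$$

Uniform rollouts have $p=1/K$ and $\rho=0$.

**Theorem 2.** *Consider Algorithm 1 with the bound (1), under (2). Let $0<\alpha<1/(1+6\rho)$. For all reward laws and all nodes $i$,*

$$\mathbb E\Big[\sup_{n\ge1}G_i(n)\Big]\le C_\alpha\,u_i^\alpha.$$

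*In particular, $\mathbb E[\sup_n\bar R_n/n]\le C_\alpha u_o^\alpha$.*

*Proof.* The only property of $\mu^*$ that we use is that all $u_j$ lie in $[0,1]$. The argument therefore applies to any sub-tree, and we write it for $i=o$. Put $u=u_o$. If $u=0$, all the $u_j$ vanish, so we assume $u>0$.

Let $\nu(j)$ be the probability that a rollout from the root passes through $j$. Given the rewards and $n$, the walk has at most one path to $j$. Its free steps have probability $\pi_a$, and its other steps have probability at most $\varphi/K\le\pi_a\varphi/(Kp)$. If this path is regular, its probability is thus at most

$$\nu(j)(Kp)^{-t}\Phi=\nu(j)K^{\rho t}\Phi\le\nu(j)\,M^{6\rho/5}\,\Phi_j^{1+\rho}.\tag{12}$$

Let $u_j^*$ be the maximum of $u_v$ over the nodes $v$ on the path from the root to $j$. Put $w_o=u$, and $w_j=u_j^*-u_v^*\ge0$ when $j$ is a child of $v$. Then $u_J$ is at most the sum of the $w_j$ over the nodes visited by the walk. It is also at most $1$. Proposition 2 and (12) therefore give

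$$\sup_nG_o(n)\le CM^{-1/5}+M^{6\rho/5}\sum_j\nu(j)\,w_j\,\Phi_j^{1+\rho}.$$

Along a branch $x$ drawn from $\nu$, the values $u_j$ form a martingale in $[0,1]$ that starts at $u$. By Proposition 1,

$$\sum_j\nu(j)w_j=\int\sup_{j\in x}u_j\,d\nu(x)\le u+\int_u^1\frac uz\,dz=u\log\frac eu.$$

The weights $\nu(j)w_j$ are deterministic. So Proposition 5 yields

$$\mathbb E\sup_nG_o(n)\le CM^{-1/5}+C_\varepsilon M^{6\rho/5+\varepsilon}\,u\log\frac eu.$$

Choose $\varepsilon>0$ with $\alpha(1+6\rho+5\varepsilon)<1$, and let $M$ be the smallest power of two above $\max(M_0,u^{-5\alpha})$. Both terms are then at most $C_\alpha u^\alpha$. □

The theorem applies to finite trees with a constant independent of their depth. However long the transitory phase described in [7] lasts, UCT stays close to optimal throughout it, with high probability, if its rollouts are close enough to optimal.

**Remark 1.** *No exponent larger than $1/(1+\rho)$ is possible.* Let the first child of every node have probability $p$, and let $j$ be the node reached by choosing it $d\ge1$ times. Give reward $0$ to the branches through $j$ and reward $1$ to all others, so that $u_o=p^d$.

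With probability $\prod_{k=1}^d(1-p^k)\ge1/4$, no rollout from a strict ancestor of $j$ passes through $j$. All rewards then equal $1$ until $j$ is created, so UCT always selects a least visited child. It thus creates $j$ within $1+K+\dots+K^d\le2K^d$ rounds. Since $u_j=1$,

$$\mathbb E\sup_n\bar R_n/n\ge K^{-d}/8=u_o^{1/(1+\rho)}/8.$$

The limiting exponent of Theorem 2 is therefore exact for uniform rollouts, and within a factor $6$ for every $p$.

## 6 Consistency without smoothness

It remains to transfer Theorem 2 from a good node to the root. This is a level-by-level induction of the kind used in [13, 2, 15], with Theorem 2 taking the place of the last level. Define

$$\bar\delta_d\stackrel{\rm def}{=}\min\{u_i:\ i\text{ has depth }d\}.$$

This is an averaged version of the smoothness coefficient of BAST: under Assumption $A^*$ we have $\bar\delta_d\le\delta_d$. It needs no assumption to vanish. The sequence $\bar\delta_d$ is nonincreasing, and by martingale convergence $u_i$ tends to $\mu^*-f(x)$ along $\nu$-almost every branch $x$. Hence **$\bar\delta_d\to0$ for every measurable $f$.**

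**Theorem 3.** *In the setting of Theorem 2, let $\Gamma_0\ge M_0$ and $\Gamma_{k+1}=\exp(6\Gamma_k/\kappa)$. For every $d\ge0$,*

$$\mathbb E\Big[\sup_{n\ge\Gamma_d}\frac{|R_n|+\bar R_n}{n}\Big]\le C_\alpha\big(\bar\delta_d^{\,\alpha}+\Gamma_0^{-1/5}\big).$$

*In particular, for every measurable payoff, $X_{o,n}\to\operatorname{ess\,sup}_\nu f$ almost surely.*

*Proof.* We first show that, for every state $(i,n)$ with $n\ge M_0$ and every child $b$ of $i$,

$$X_{i,n}\ge z-n^{-1/5},\qquad\text{where }z=\inf\{X_{b,m}:\ m\ge(\kappa/6)\log n\}.\tag{13}$$

Since $n\ge M_0$, it suffices to prove that each child $a$ has collected a total reward of at least $N_az-Cn^{3/4}$. This is trivial if $N_a<n^{3/4}$. If $N_a\ge n^{3/4}$ and $a=b$, it holds by the definition of $z$.

In the remaining case we use (4). We have $\lambda/\sqrt{N_a-1}\le1$, hence $\lambda/\sqrt m\le2$ and $m\ge\lambda^2/4\ge(\kappa/6)\log n$. Thus $X_{b,m}\ge z$, and (4) gives

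$$N_aX_{a,N_a}\ge(N_a-1)z-\lambda\sqrt{N_a-1}\ge N_az-Cn^{3/4}.$$

This proves (13).

Let $i$ be a node of depth $d$ with $u_i=\bar\delta_d$, and apply (13) along the path from the root to $i$. Since $\Gamma_{k+1}\ge32\Gamma_k$, the errors sum to at most $\Gamma_0^{-1/5}$. For all $n\ge\Gamma_d$ we obtain

$$\frac{R_n}n\le\sup_{m\ge1}G_i(m)+\sup_{m\ge\Gamma_0}\frac{|S_i(m)|}m+\Gamma_0^{-1/5}.$$

Theorem 2 bounds the expectation of the first term. By (9), the second has expectation at most $C\Gamma_0^{-1/5}$, and the same holds with $o$ in place of $i$. Finally, $R_n=\bar R_n+S_o(n)$ and $\bar R_n\ge0$, so $|R_n|+\bar R_n\le2R_n+3|S_o(n)|$. This proves the inequality.

Letting $d$ and $\Gamma_0$ tend to infinity shows that $\limsup_n|R_n|/n$ has expectation zero. □

**Remark 2.** *The lower bound on the rollout probabilities cannot be replaced by positivity.* Take $K=2$, and give each right child of depth $d$ the probability $\varepsilon2^{-d}$, where $0<\varepsilon<1$. Let the reward be $1$ on the leftmost branch and $0$ elsewhere. Then $\mu^*=1$ and $u_o\le\varepsilon$, and only nodes of the leftmost branch can return a nonzero reward.

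By (4), $1/\sqrt m\le1/\lambda+1/\sqrt{N_a-1}$. So the count of a sibling is bounded below by a function that tends to infinity with $N_a$. Among the created nodes of the leftmost branch, the $r$-th from the bottom has count at least $r$. Summing over their siblings shows that this branch holds only $o(n)$ of the first $n$ nodes. The average reward of UCT thus tends to $0$, whereas the rollout policy alone earns at least $1-\varepsilon$.

## 7 Conclusion

UCT with random rollouts needs no smoothness to converge. It reaches the essential supremum of every bounded measurable payoff, while HOO can fail on a Lipschitz payoff for any choice of its parameters. This does not make UCT fast. The time $\Gamma_d$ in Theorem 3 is a tower of exponentials, like the lower bounds of [7, 14] for the logarithmic bonus. BAST and HOO have far better guarantees when their smoothness assumption is correct.

We have not optimized the constants, and Theorem 2 is informative only when $u_i$ is small. We do not know whether it holds with $\alpha=1$ for uniform rollouts. For biased rollouts, the best exponent lies between $1/(1+6\rho)$ and $1/(1+\rho)$. The proof uses the fact that every node maximizes, so it does not cover chance nodes or two-player games.

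## References

[1] P. Auer, N. Cesa-Bianchi and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47, 2002.

[2] D. Auger, A. Couëtoux and O. Teytaud. Continuous upper confidence trees with polynomial exploration – consistency. *ECML PKDD*, 2013.

[3] D. Berry, R. Chen, A. Zame, D. Heath and L. Shepp. Bandit problems with infinitely many arms. *Annals of Statistics*, 25, 1997.

[4] D. Bertsekas, J. Tsitsiklis and C. Wu. Rollout algorithms for combinatorial optimization. *Journal of Heuristics*, 3, 1997.

[5] S. Bubeck, R. Munos and G. Stoltz. Pure exploration in finitely-armed and continuous-armed bandits. *Theoretical Computer Science*, 412, 2011.

[6] S. Bubeck, R. Munos, G. Stoltz and C. Szepesvári. X-armed bandits. *Journal of Machine Learning Research*, 12, 2011.

[7] P.-A. Coquelin and R. Munos. Bandit algorithms for tree search. *UAI*, 2007. arXiv:1408.2028.

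[8] R. Coulom. Efficient selectivity and backup operators in Monte-Carlo tree search. *Computers and Games*, 2006.

[9] I. Danihelka, A. Guez, J. Schrittwieser and D. Silver. Policy improvement by planning with Gumbel. *ICLR*, 2022.

[10] J.-B. Grill, M. Valko and R. Munos. Black-box optimization of noisy functions with unknown smoothness. *NIPS*, 2015.

[11] Y. Gur, A. Momeni and S. Wager. Smoothness-adaptive contextual bandits. arXiv:1910.09714.

[12] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

[13] L. Kocsis and C. Szepesvári. Bandit based Monte-Carlo planning. *ECML*, 2006.

[14] L. Orseau and R. Munos. Super-exponential regret for UCT, AlphaGo and variants. arXiv:2405.04407.

[15] D. Shah, Q. Xie and Z. Xu. Non-asymptotic analysis of Monte Carlo tree search. arXiv:1902.05213.

[16] C. Stone. Consistent nonparametric regression. *Annals of Statistics*, 5, 1977.
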